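# MINIMAL NORM SELECTION BY THE REGULARIZED FLETCHER-REEVES ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Fletcher-Reeves iteration with exact line searches when a Tikhonov term with parameter $\lambda_k\downarrow0$ is added and changed at every step. The objective is convex, attains its minimum and has a Lipschitz gradient. For convex sequences $(\lambda_k)$ we give a necessary and sufficient condition for the minimal norm solution to be a cluster point of the iterates for all such functions and all starting points. Every power $a(1+k)^{-\ell}$ violates this condition, although the continuous models converge for $0<\ell<1$. In five variables the iterates can then converge to a different minimizer. For a fixed Lipschitz constant $L$ and unrestricted dimension, the threshold is $4L/\log^2k$. The whole sequence converges to the minimal norm solution for $\lambda_k=a/\log^2(k+2)$, $a>4L$, if the method is restarted at very small gradients. This safeguard is not needed if $\lambda_k$ is suitably driven by the angles between the gradients and the search directions.

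*Mathematics Subject Classification.* 90C25, 65K05, 65J20.

*Key words and phrases.* Fletcher-Reeves iteration; Tikhonov regularization; minimal norm solution; Lyapunov-type methods; convex interpolation.

## 1. Introduction

Denote by $\mathcal F_L$ the class of convex functions $f:\mathbb R^d\to\mathbb R$ which have an $L$-Lipschitz gradient and attain their minimum. We look for the minimizer $x_*$ of least norm. Tikhonov's method [15] approximates it by the minimizers of

$$F_k(x)=f(x)+\tfrac12\lambda_k\|x\|^2,\qquad \lambda_k\downarrow0. \tag{1.1}$$

In iterative regularization only one step of a minimization method is made for each $F_k$. The main question is how fast $\lambda_k$ may decrease.

For the gradient flow [6], and for the heavy ball with a monotone parameter [3], it suffices that $\int\lambda(t)\,dt=\infty$. Inertial methods with prescribed coefficients admit faster decay; see [1, 2, 13]. Hajba [10] studied two continuous models of the Fletcher-Reeves iteration [8]. He proved that with suitable coefficients their trajectories tend to $x_*$, for instance when $\lambda(t)=a(1+t)^{-\ell}$ and $0<\ell<1$. He closed by asking which properties the iteration and its models share. We know of no selection theorem for the iteration itself, in which the coefficients are determined by the gradients and the line search.

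Here we treat this iteration, with exact line searches. The deciding quantity is

$$\rho=\limsup_{k\to\infty}\frac1{\log(1/\lambda_k)}\sum_{j=1}^k\frac{\sqrt{\lambda_j}}{j}. \tag{1.2}$$

If $\rho>\sqrt L$, then $x_*$ is a cluster point of the iterates (Theorem 3.1). If $(\lambda_k)$ is convex, as in [10], and $\rho<\sqrt L/4$, then the iterates converge to a wrong minimizer for some $f\in\mathcal F_L$ on $\mathbb R^5$ (Theorem 3.3). Hence a convex sequence makes $x_*$ a cluster point for all $L$, $f$ and $x_0$ exactly when $\rho=\infty$. For $\lambda_k=a/\log^2(k+2)$ and unrestricted dimension we also find the critical constant, $a=4L$. Theorem 3.2 gives convergence of the whole sequence, either with a restart safeguard or with a feedback rule for $\lambda_k$.

The closest earlier work on the iteration concerns a fixed objective. Zoutendijk [16] proved global convergence from the identity (2.4) below. Powell [12] observed that the method can take very small steps for a long time, and Das Gupta, Freund, Sun and Taylor [7] obtained worst-case bounds for strongly convex functions. Our Lyapunov estimate pairs a weighted sum of gradients with $x_k-x_*$, an idea going back to Nemirovski and Yudin [11]. Our examples use smooth convex interpolation [4, 14]. Counterexamples built from prescribed orbits or level sets appear, for other methods, in [5, 9].

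## 2. The regularized iteration

Let $f\in\mathcal F_L$, normalized by $\min f=0$. Let $(\lambda_k)$ be positive, nonincreasing and tending to zero. Put $g_k=\nabla F_k(x_k)$, $p_0=-g_0$ and

$$x_{k+1}=\operatorname{argmin}\{F_{k+1}(x):x\in x_k+\mathbb Rp_k\},\qquad p_{k+1}=-g_{k+1}+\delta_kp_k, \tag{2.1}$$

$$\delta_k=\|g_{k+1}\|^2/\|g_k\|^2\ \text{ if }\|g_k\|>\eta\lambda_k^2,\qquad \delta_k=0\ \text{ otherwise.} \tag{2.2}$$

This is the Euler scheme of the regularized general model of [10], with the same parameter value used for the line search and for the new gradient. The tolerance $\eta\ge0$ is fixed. For $\eta=0$ we have the pure iteration, which is restarted only when the Fletcher-Reeves quotient is undefined.

We call $k$ *regular* if $\|g_k\|>\eta\lambda_k^2$. A *run* is a maximal interval of regular indices. In a run starting at $s$ put $u_k=-p_k/\|g_k\|^2$ and $u_{s-1}=0$. Then

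$$u_k=u_{k-1}+\frac{g_k}{\|g_k\|^2},\qquad\langle g_k,u_{k-1}\rangle=0,\qquad x_{k+1}-x_k\in\mathbb Ru_k, \tag{2.3}$$

and consequently

$$\langle g_k,u_k\rangle=1,\qquad S_k:=\|u_k\|^2=\sum_{j=s}^k\|g_j\|^{-2}. \tag{2.4}$$

We use the notation

$$\begin{gathered}\Delta_k=\lambda_k-\lambda_{k+1},\qquad e_k=F_k(x_k)-F_k(x_*),\\ D_k=F_{k+1}(x_k)-F_{k+1}(x_{k+1}),\qquad\zeta_k=\tfrac12(\|x_*\|^2-\|x_k\|^2)_+ .\end{gathered}$$

**Lemma 2.1.** *The following statements hold.*

1. *$F_k(x_k)$ is nonincreasing, $\lambda_k\|x_k\|^2$ is bounded, $\|g_k\|\le G$ for some $G>0$, and*
$$e_{k+1}\le e_k-D_k+\Delta_k\zeta_k. \tag{2.5}$$
2. *If $k$ is not regular, then $e_k\le\eta^2\lambda_k^3/2$.*
3. *If $\liminf e_k\le0$, then $f(x_k)\to0$ and $\zeta_k\to0$.*
4. *$x_k\to x_*$ along any subsequence on which $\limsup e_k/\lambda_k\le0$.*

*Proof.* Statement 1 follows from $F_{k+1}\le F_k$, from $\|g_k\|^2\le2(L+\lambda_0)F_k(x_k)$ and from the definitions. Strong convexity gives $e_k\le\|g_k\|^2/(2\lambda_k)$, hence statement 2.

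Let $x_k^*$ minimize $F_k$. By Tikhonov's lemma [10, Lemma 3.1], $x_k^*\to x_*$. If $\liminf e_k\le0$, then $F_k(x_k)\downarrow0$. Since $F_j(x_k)\ge\lambda_j\|x_j^*\|^2/2$, we get $\liminf_k\|x_k\|\ge\|x_j^*\|$ for each $j$. This proves statement 3. Finally, strong convexity gives
$$\|x_k-x_k^*\|^2\le2e_k/\lambda_k+\|x_*\|^2-\|x_k^*\|^2.\qquad\square$$

Fix $\varepsilon\in(0,1)$. For $i\le k$ in the same run let

$$q_k=(1-\varepsilon)\sqrt{\lambda_k/L},\qquad P_{ik}=\prod_{j=i+1}^k(S_j/S_{j-1})^{q_j}.$$

Suppose that $i\ge1$, $K\ge1$ and $S_j/S_i\ge j/(Ki)$ for $i<j\le k$. Since $q_j$ is nonincreasing, summation by parts gives

$$\log P_{ik}\ge\sum_{j=i+1}^k\frac{q_j}j-q_i\log K. \tag{2.6}$$

**Lemma 2.2.** *There is a constant $C$ such that, for all sufficiently large $i$ and all $k\ge i$ in the same run,*

$$P_{ik}e_k\le e_i+\sum_{j=i}^{k-1}P_{ij}\Delta_j\zeta_j+\frac C{\sqrt{S_i}}\Big(1+\log\frac{\lambda_i}{\lambda_k}\Big). \tag{2.7}$$

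*Proof.* Take $i$ so large that $q_i\le\varepsilon/4$, and let $i\le j<k$. Write $\lambda=\lambda_{j+1}$, $q=q_{j+1}$ and
$$x_{j+1}=x_j-\tau u_j/S_j,\qquad\sigma=\langle\nabla F_{j+1}(x_j),u_j\rangle=1-\Delta_j\langle x_j,u_j\rangle .$$
Since $g_{j+1}\perp u_j$, smoothness and convexity give
$$D_j\ge\frac\lambda2\|x_j-x_{j+1}\|^2+\frac1{2L}\|\nabla f(x_j)-\nabla f(x_{j+1})\|^2 .$$
Keeping only the component along $u_j$, we obtain

$$2S_jD_j\ge\lambda\tau^2+(\sigma-\lambda\tau)^2/L. \tag{2.8}$$

Thus $\sigma\tau=\lambda\tau^2+\tau(\sigma-\lambda\tau)\le(2+\sqrt{L/\lambda})S_jD_j$. If $\sigma\ge1-\varepsilon/2$, this yields $q\tau\le S_jD_j$. Otherwise
$$q\tau\le\frac{\lambda\tau^2}2+\frac1{2L}\le S_jD_j+\frac{1-\sigma}{\varepsilon L}.$$
As $\lambda_j\|x_j\|$ is bounded, in both cases

$$q\tau\le S_jD_j+C\sqrt{S_j}\,\Delta_j/\lambda_j. \tag{2.9}$$

Put $m_j=\langle u_j,x_j-x_*\rangle$. By (2.3) and the convexity of $F_{j+1}$,

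$$(S_{j+1}-S_j)e_{j+1}\le m_{j+1}-m_j+\tau. \tag{2.10}$$

Let
$$t=\frac{S_{j+1}}{S_j},\qquad h=\frac{t^q-1}{q(t-1)},\qquad b_j=\frac{P_{ij}}{\sqrt{S_j}},\qquad M_j=\frac{q_jm_j}{\sqrt{S_j}}.$$
Then $1/t\le h\le1$, and $|M_j|\le q_j\|x_j-x_*\|$ is bounded. Multiply (2.10) by $qhP_{ij}/S_j$ and use (2.9) and (2.5). The result is

$$P_{i,j+1}e_{j+1}-P_{ij}e_j\le P_{ij}\Delta_j\zeta_j+Cb_j\frac{\Delta_j}{\lambda_j}+b_jh\Big(\sqrt t\,M_{j+1}-\frac{q_{j+1}}{q_j}M_j\Big).$$

Since $(t^q-1)/q\le4(t^{1/4}-1)$ and $b_{j+1}/b_j\le t^{-1/4}$, we have
$$|h-1|+|h\sqrt t-1|\le C\min(t-1,1)\le C'(1-b_{j+1}/b_j).$$
Also $0\le1-q_{j+1}/q_j\le\Delta_j/\lambda_j$. Hence the last term above is at most
$$b_{j+1}M_{j+1}-b_jM_j+C(|M_j|+|M_{j+1}|)\big(b_j-b_{j+1}+b_j\Delta_j/\lambda_j\big).$$
Summing over $j$ proves (2.7), because $b_j$ decreases from $b_i=S_i^{-1/2}$ and $\sum_{j=i}^{k-1}\Delta_j/\lambda_j\le\log(\lambda_i/\lambda_k)$. $\square$

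## 3. Convergence theorems and counterexamples

### 3.1. Selection of the minimal norm solution

**Theorem 3.1.** *Let $f\in\mathcal F_L$, $\eta\ge0$ and $\rho>\sqrt L$. Then, for every starting point,*

1. *$f(x_k)\to\min f$;*
2. *$\liminf\|x_k-x_*\|=0$.*

*Proof.* By Lemma 2.1 it suffices to exclude $\liminf e_k/\lambda_k>0$. Assume this inequality. Then all large indices belong to one run. Moreover $\lambda_k\zeta_k/e_k\to0$. This follows from Lemma 2.1(3) if $\liminf e_k=0$, and from the boundedness of $\zeta_k$ otherwise.

Fix a large $i$ such that $\lambda_j\zeta_j\le\varepsilon e_j$ for $j\ge i$. The discrete Gronwall inequality, applied to (2.7), gives $P_{ik}e_k\le C\lambda_k^{-2\varepsilon}$. Hence
$$\log P_{ik}\le(1+2\varepsilon)\log(1/\lambda_k)+C .$$
By (2.4), $S_j$ grows at least linearly, so (2.6) holds with a fixed $K$. It follows that $(1-\varepsilon)\rho\le(1+2\varepsilon)\sqrt L$, which is false for small $\varepsilon$. $\square$

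**Theorem 3.2.** *Let $f\in\mathcal F_L$, and assume one of the following hypotheses.*

(A) *$\eta>0$, and there are $\rho'>\sqrt L$ and $C$ such that*
$$\rho'\log\frac{\lambda_i}{\lambda_k}\le C+\sum_{j=i+1}^k\frac{\sqrt{\lambda_j}}j\qquad\text{for all }i\le k .$$

(B) *$\eta\ge0$, and the parameter is generated by*
$$\lambda_k=\frac a{(1+t_k)^\ell},\qquad t_k=\sum_{j<k}\frac{\|g_j\|^2}{\|p_j\|^2},$$
*where a term with a non-regular index is replaced by $1$. Here either $0<\ell<2$ and $a>0$, or $\ell=2$ and $a>4L$.*

*Then $x_k\to x_*$ for every starting point.*

*Proof.* We first show that, for small $\varepsilon$, there are $\beta>1$ and $C_0\ge1$ such that

$$(\lambda_i/\lambda_k)^\beta\le C_0P_{ik} \tag{3.1}$$

for large $i\le k$ in the same run.

Under (A), a run starting at $s$ satisfies $S_i\le(i-s+1)\eta^{-2}\lambda_i^{-4}$ and $S_j\ge(j-s+1)G^{-2}$. So (2.6) holds with $K=\max(1,2G^2\eta^{-2}\lambda_i^{-4})$. The product $q_i\log K$ is bounded, and (3.1) follows with $\beta=(1-\varepsilon)\rho'/\sqrt L$.

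Under (B), within a run we have $t_{j+1}-t_j=1-S_{j-1}/S_j$, with $S_{s-1}=0$. In an infinite run $S_j\to\infty$, so these terms have an infinite sum. If no run is infinite, infinitely many terms equal $1$. In either case $\lambda_k\to0$. For some $\beta>1$ and all large $j$ we have $q_j\ge\beta\ell/(1+t_j)$. Therefore, for such $j>s$,
$$q_j\log(S_j/S_{j-1})\ge q_j(t_{j+1}-t_j)\ge\beta\log(\lambda_j/\lambda_{j+1}).$$
This gives (3.1), since $\lambda_{j+1}\ge2^{-\ell}\lambda_j$. Note that $\inf\lambda_{j+1}/\lambda_j>0$ under (A) as well.

Divide (2.7) by $\lambda_kP_{ik}$, and use (3.1) and $\sum_{j<k}\Delta_j\lambda_j^{-\beta}\le\lambda_k^{1-\beta}/(\beta-1)$. We obtain

$$\frac{e_k}{\lambda_k}\le C\Big(\frac{\lambda_k}{\lambda_i}\Big)^{(\beta-1)/2}\Big(\frac{(e_i)_+}{\lambda_i}+\frac1{\lambda_i\sqrt{S_i}}\Big)+C\sup_{j\ge i}\zeta_j. \tag{3.2}$$

Suppose that there is an infinite run. Then (3.2) shows that $e_k\le C\lambda_k$, so $\zeta_k\to0$. Letting $k\to\infty$ and then $i\to\infty$ gives $\limsup e_k/\lambda_k\le0$.

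Suppose instead that infinitely many indices are not regular. By Lemma 2.1, again $\zeta_k\to0$. Consider a run starting at a large index $s$. By (2.5) and Lemma 2.1(2), $e_k\le o(\lambda_s)$ for all $k\ge s$. Let $i$ be the first index of the run with $\lambda_i\le\lambda_s/(2C_0)$. Up to and including $i$, or throughout the run if there is no such index, $\lambda_k$ is comparable to $\lambda_s$. For these indices $e_k\le o(\lambda_k)$.

If $i$ exists, (3.1) gives $2\le P_{si}\le(G^2S_i)^{q_s}$. Hence $\lambda_i\sqrt{S_i}\to\infty$ as $s\to\infty$, and (3.2) yields $e_k\le o(\lambda_k)$ in the rest of the run. Lemma 2.1(4) completes the proof. $\square$

### 3.2. Convergence to a wrong minimizer

**Theorem 3.3.** *Let $L>0$ and $\eta\ge0$. Let $(\lambda_k)$ be convex, that is, let $\Delta_k$ be nonincreasing. Assume one of the following hypotheses:*

(A) *$\rho<\sqrt L/4$;*

(B) *$\limsup\lambda_k\log^2k<4L$.*

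*Then there are a finite dimension $d$, a function $f\in\mathcal F_L$ and a starting point such that*

1. *the iteration (2.1)-(2.2) is never restarted;*
2. *the iterates converge to a minimizer of $f$ different from $x_*$.*

*Under (A) one can take $d=5$.*

We shall prescribe the late iterates on a slowly shrinking spiral, continue the orbit backwards to $k=0$, and interpolate. Call a family of triples $(x_j,v_j,f_j)$ *$L$-admissible* if

$$f_i-f_j-\langle v_j,x_i-x_j\rangle\ge\frac1{2L}\|v_i-v_j\|^2\quad\text{for all }i,j. \tag{3.3}$$

The points, gradients and values of a convex function with $L$-Lipschitz gradient satisfy (3.3). We need the following form of the converse [4, 14].

**Lemma 3.4.** *For a compact $L$-admissible family and $G>\max\|v_j\|$, put*
$$H(v)=\max_j\Big\{\langle v,x_j\rangle-f_j+\frac{\|v-v_j\|^2}{2L}\Big\},\qquad f(x)=\max_{\|v\|\le G}\{\langle v,x\rangle-H(v)\}.$$
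*Then*

1. *$f$ is convex, $\nabla f$ is $L$-Lipschitz, $f(x_j)=f_j$ and $\nabla f(x_j)=v_j$;*
2. *$\|\nabla f\|\le G$ and $f(x)\ge G\|x\|-\max_{\|v\|\le G}H(v)$;*
3. *if the family is $L'$-admissible for some $L'<L$ and $f(x)>\max f_j$, then $\nabla f(x)\ne v_j$ for all $j$.*

*Proof.* The function $f$ is the conjugate of a $1/L$-strongly convex function. By (3.3), $H(v)\ge\langle v,x_i\rangle-f_i$, with equality at $v=v_i$. This gives statement 1, and statement 2 is immediate.

If $\nabla f(x)=v_i$, then $x\in\partial H(v_i)$. This set is the convex hull of the points $x_j+(v_i-v_j)/L$, where $j$ attains the maximum in $H(v_i)$. For an $L'$-admissible family all such $j$ have $v_j=v_i$. So $x$ is a convex combination of points $x_j$, and $f(x)\le\max f_j$. $\square$

An *$L$-tail at $N$* consists of points $x_k$, nonzero vectors $g_k$ and numbers $f_k$ for $k\ge N$, and vectors $u_k$ for $k\ge N-1$, such that:

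- (2.3) holds for $k\ge N$;
- $u_{N-1}\neq0$ if $N>0$, and $u_{-1}=0$ if $N=0$;
- the triples $(x_k,v_k,f_k)$ with $v_k=g_k-\lambda_kx_k$, together with $(0,0,0)$, form a bounded $L$-admissible family.

We always apply Lemma 3.4 to the closure of this family. It shows that an $L$-tail at $0$ is an orbit of the pure iteration for some $f\in\mathcal F_L$ with $x_*=0$.

**Lemma 3.5.** *Let $d\ge2$ and $L'<L$. Suppose that for every large $N$ there is an $L'$-tail at $N$, and that its triples and $u_{N-1}$ are bounded uniformly in $N$. Then, for large $N$, the tail extends to an $L$-tail at $0$.*

*Proof.* Given a tail at $k+1$, write $u=u_k$. A backward step consists in choosing $x_k\in x_{k+1}+\mathbb Ru$, a number $f_k$ and a vector $g_k$ with $\langle g_k,u\rangle=1$. We then set $u_{k-1}=u-g_k/\|g_k\|^2$. This preserves (2.3), and
$$\|u_{k-1}\|^2=\|u\|^2-\|g_k\|^{-2}.$$
Moreover, $u_{k-1}=0$ exactly when $g_k=u/\|u\|^2$.

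*First stage.* Let $G\ge1$ bound $\|u_{N-1}\|$ and all $\|v_j\|$. Put
$$T=9G^4+1,\qquad G_l=G(1+l/T),\qquad L_l=L'+(L-L')l/T .$$
Assume that after $l<9G^4$ steps we have an $L_l$-tail, bounded uniformly in $N$, with $\|v_j\|\le G_l$. If $\|u\|\le1/G_{l+1/3}$, we stop.

Otherwise take $f$ from Lemma 3.4 with the constants $L_{l+1/2}$ and $G_{l+2/3}$. Let $x_k$ minimize $F_k(x)-\langle u,x\rangle/\|u\|^2$ on $x_{k+1}+\mathbb Ru$, and put $g_k=\nabla F_k(x_k)$, $f_k=f(x_k)$. Then $\langle g_k,u\rangle=1$. By Lemma 3.4(2), $x_k$ is bounded uniformly in $N$.

The point $x_{k+1}$ minimizes $F_{k+1}$ on the same line, so
$$F_{k+1}(x_k)-F_{k+1}(x_{k+1})\ge\frac{(1-\Delta_k\langle x_k,u\rangle)^2}{2(L+\lambda_0)G^2}.$$
Also $f_j\le F_{k+1}(x_{k+1})$ for $j>k$, and $\lambda_k\to0$ as $N\to\infty$. Thus $f_k>\sup_{j>k}f_j$ for large $N$.

By Lemma 3.4(3), $v_k$ has a positive distance from all other gradients of the family. With the constant $L_{l+1}$, the inequalities (3.3) between the new triple and the old ones therefore hold with a positive margin. If necessary, we add to $g_k$ a small vector orthogonal to $u$ to make $u_{k-1}\neq0$. This completes the induction step.

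For large $N$ we have $\|g_k\|\le3G$, so each step lowers $\|u\|^2$ by at least $1/(9G^2)$. Hence the stage stops with $l<9G^4$.

*Second stage.* Put $g=u/\|u\|^2$, $\gamma=\|g\|\ge1$ and $V=\sup_{j>k}\|v_j\|$. For $0<\alpha<1/\lambda_k$ let
$$x_k=x_{k+1}+\alpha g,\qquad\omega=1-\lambda_k\alpha,\qquad v_k=g-\lambda_kx_k=\omega g-\lambda_kx_{k+1}.$$
Substitution shows that the new inequalities (3.3) hold with a positive margin if
$$\alpha V\gamma+\frac{\omega^2\gamma^2}{2L}+C\gamma<f_k<\alpha\omega\gamma^2-\frac{\omega^2\gamma^2}{2L}-C\gamma .$$
Here $C$ depends only on $L$, $\lambda_0$ and a bound for the old triples. Such an $f_k$ exists if

$$\alpha(\omega-V/\gamma)-\omega^2/L>2C/\gamma. \tag{3.4}$$

At the end of the first stage $V/\gamma\le G_l/G_{l+1/3}<1$. So (3.4) holds if we first fix a large $\alpha$ and then a large $N$.

Now take $g_k=g+\xi$, with $\xi\perp u$ small and nonzero. The triples stay admissible and bounded, while $u_{k-1}$ is nonzero and as small as we wish. In the next step $\gamma$ is therefore as large as we wish. Then (3.4) holds with any fixed $\alpha$ strictly between $1/(L+\lambda_{k-1})$ and $1/\lambda_{k-1}$. We repeat this down to $k=0$, where we take $\xi=0$. $\square$

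Below, $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants.

**Lemma 3.6.** *Let $(\lambda_k)$ be convex. Let $c$ be positive and nondecreasing on $(0,\infty)$, with $c(0+)=0$ and $c(2s)\lesssim c(s)$. For $1\le j\le m$, let $\phi_j:[0,\infty)\to\mathbb R$ have a locally Lipschitz derivative, with $\phi_j(0)=\phi_j'(0)=0$ and $\phi_j''\asymp c$ almost everywhere. Let $r_{jn}>0$ satisfy $r_{jn}\asymp r_n:=r_{1n}\to0$. Put*
$$c_n=c(r_n),\qquad f_n=\sum_j\phi_j(r_{jn}),\qquad a_{jn}=\frac{\phi_j'(r_{jn})}{r_{jn}},\qquad\mu_s=\mu_s(n)=\sum_ja_{jn}^sr_{jn}^2 .$$
*Suppose that*

1. *the first differences of $\log r_{jn}$ in $n$ are $o(1/n)$, and the second differences are $O(n^{-2})$;*
2. *$\lambda_n=O(c_n^2)$ and $\lambda_n=o(f_n)$;*
3. *for some $\kappa>1$ and all large $n$,*
$$n(f_{n-1}-f_n)\ge\kappa\,\frac{\mu_1}{2\mu_2}\Big(\lambda_n\mu_1+\frac{\mu_3}L\Big). \tag{3.5}$$

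*Then the conclusions of Theorem 3.3 hold with $d=4m+1$.*

*Proof.* For an integer $N\ge0$ put $\lambda'_n=\lambda_{n+N}$. The index $n$ below corresponds to the iteration $k=n+N$. All estimates are uniform in $N$.

*Step 1: preliminary estimates.* We have $a_{jn}\asymp c_n$, $f_n\asymp c_nr_n^2$ and $\mu_s\asymp c_n^sr_n^2$. By hypothesis 1, the numbers $r_{jn}$, $a_{jn}$ and $f_n$ change by factors $1+o(1/n)$ per step. So they are of size $n^{o(1)}$, and they change by factors $1+o(1)$ between $n/2$ and $2n$. From (3.5), the convexity of $(\lambda_k)$ and hypothesis 2 we get

$$f_{n-1}-f_n\gtrsim\frac{c_nf_n}n,\qquad \lambda'_n-\lambda'_{n+1}\le\frac{2\lambda_{\lfloor n/2\rfloor}}n=o\Big(\frac{c_n\sqrt{f_n}}n\Big). \tag{3.6}$$

Put $\bar a_{jn}=a_{jn}+\lambda_n'$, which also changes by a factor $1+o(1/n)$ per step, and
$$W_n^2=\sum_j\bar a_{jn}r_{jn}^2,\qquad\Gamma_n^2=\sum_j\bar a_{jn}^2r_{jn}^2,\qquad\Sigma_n=\sum_{l\le n}\Gamma_l^{-2},\qquad h_n=\frac{W_n}{\Gamma_n^2\sqrt{\Sigma_n}}.$$
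Then $W_n^2\sim\mu_1$ and $\Gamma_n^2\sim\mu_2$. The Stolz-Cesàro theorem gives $\Sigma_n\sim n/\mu_2$. Hence

$$h_n^2\sim\frac{\mu_1}{n\mu_2}\asymp\frac1{nc_n},\qquad\nu_n:=\frac{h_{n-1}}{h_n}=1+O(1/n). \tag{3.7}$$

*Step 2: the spiral.* Regard $Y=(\mathbb C^2)^m$ as $\mathbb R^{4m}$, and let $\Phi(y)=\sum_j\phi_j(\|y^j\|)$. With a constant $M\ge1$ to be chosen in Step 4, define the blocks of $y_n\in Y$ by
$$y_n^j=r_{jn}e^{\mathrm i\theta_{jn}}(\cos\psi_n,\sin\psi_n),\qquad\theta_{j,n+1}-\theta_{jn}=h_n\sqrt{\bar a_{jn}},\qquad\psi_{n+1}-\psi_n=M/n .$$
The increments of $\theta_{jn}$ are $\asymp n^{-1/2}$. The slow rotation $\psi_n$ serves to keep successive turns apart.

On block $j$, let $B_n$ be multiplication by $\mathrm ih_n\sqrt{\bar a_{jn}}$, let $E_n$ be multiplication by $\log(r_{j,n+1}/r_{jn})$, and let $J(z_1,z_2)=(-z_2,z_1)$. These operators commute, and
$$y_{n+1}=e^{Z_n}y_n,\qquad Z_n=B_n+(M/n)J+E_n .$$
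The four vectors $y_n^j$, $\mathrm iy_n^j$, $Jy_n^j$, $\mathrm iJy_n^j$ are mutually orthogonal. For $\bar g_n=\nabla\Phi(y_n)+\lambda_n'y_n$ we have
$$\|\bar g_n\|=\Gamma_n,\qquad B_n^2y_n=-h_n^2\bar g_n,\qquad\|B_ny_n\|=h_nW_n .$$

*Step 3: the gradients.* Let $w_n=y_{n+1}-y_n$; we omit the index $n$ where this causes no confusion. By Step 1 and hypothesis 1, $Z_{n-1}=\nu Z+o(n^{-3/2})$. Expanding the exponentials gives
$$\begin{aligned}w_n&=(Z+\tfrac12Z^2+\tfrac16Z^3)y+o(n^{-3/2}r),\\ w_{n-1}/\nu&=(Z-\tfrac12Z^2+\tfrac16Z^3)y+o(n^{-3/2}r).\end{aligned}$$
Their difference is $R+o(n^{-3/2}r)$, where $R=B^2y+(2M/n)BJy$. The orthogonality relations give
$$\|w_n\|=hW(1+O(1/n)),\qquad\langle R,w_{n-1}\rangle\sim-\tfrac12h^4\Gamma^2 .$$
Therefore the component $w_n^\perp$ of $w_n$ orthogonal to $w_{n-1}$ satisfies

$$-\frac{w_n^\perp}{h^2}=\bar g-\frac{\Gamma^2}{2W^2}By-\frac{2M}{nh^2}BJy+o(n^{-1/2}\Gamma). \tag{3.8}$$

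The two middle terms are orthogonal to $\bar g$ and are $O(n^{-1/2}\Gamma)$. For large $n$ the angle $\vartheta_n$ between $w_{n-1}$ and $w_n$ is thus acute, and
$$\sin\vartheta_n=\frac{1+o(n^{-1/2})}{\Gamma_n\sqrt{\Sigma_n}},\qquad\cos^2\vartheta_n=\frac{\Sigma_{n-1}}{\Sigma_n}+o(n^{-3/2}).$$
The last errors are summable. We can therefore choose $U_n>0$ with $U_{n-1}=U_n\cos\vartheta_n$ and $U_n^2=\Sigma_n(1+o(n^{-1/2}))$. Define
$$u_n=-U_n\frac{w_n}{\|w_n\|},\qquad g_n=\frac{u_n-u_{n-1}}{\|u_n-u_{n-1}\|^2}.$$
Since $u_n-u_{n-1}=-U_nw_n^\perp/\|w_n\|$, the relations (2.3) hold exactly for $(y_n,g_n,u_n)$. Also $\|g_n\|=\Gamma_n(1+o(n^{-1/2}))$. By (3.8), the vector $v_n=g_n-\lambda_n'y_n$ satisfies

$$v_n=\nabla\Phi(y_n)+\xi_n,\qquad\xi_n=-\frac{\Gamma^2}{2W^2}By-\frac{2M}{nh^2}BJy+o(n^{-1/2}c_nr_n). \tag{3.9}$$

*Step 4: separation.* We claim that for every $\Lambda>0$ there are $l_0$ and $M$ such that, for large $n$ and $n'$,

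$$\|y_{n'}-y_n\|\ge\Lambda r_nn^{-1/2}\quad\text{if }|n'-n|>l_0. \tag{3.10}$$

Write $\theta_j=\theta_{jn'}-\theta_{jn}$ and $\psi=\psi_{n'}-\psi_n$. Then

$$\langle y_n^j,y_{n'}^j\rangle=r_{jn}r_{jn'}\cos\theta_j\cos\psi,\qquad\langle\mathrm iJy_n^j,y_{n'}^j\rangle=r_{jn}r_{jn'}\sin\theta_j\sin\psi. \tag{3.11}$$

In particular, $\|y_{n'}-y_n\|\ge r_n\max(|\sin\theta_1|,|\sin\psi|)$. Fix a small $\epsilon>0$, independent of $M$. There are three cases.

- If $|n'-n|\le\epsilon\sqrt n$, then $|\sin\theta_1|\gtrsim|n'-n|n^{-1/2}$. This gives (3.10) for large $l_0$.
- If $\epsilon\sqrt n<|n'-n|\le n/(2M)$, then $M\epsilon/(2\sqrt n)\le|\psi|\le1$. This gives (3.10) for large $M$.
- If $|n'-n|>n/(2M)$, then $|f_{n'}-f_n|\gtrsim c_nf_n/M$ by (3.6). Failure of (3.10) would give $|f_{n'}-f_n|\lesssim\Lambda f_nn^{-1/2}$. This is impossible for large $n$, since $c_n=n^{o(1)}$.

The same argument shows that $\|y_{n'}-y_n\|\gtrsim r_nn^{-1/2}$ whenever $n'\ne n$.

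*Step 5: admissibility.* Put
$$\mathcal B=f_{n'}-f_n-\langle v_n,y_{n'}-y_n\rangle,\qquad\mathcal B_0=\mathcal B+\langle\xi_n,y_{n'}-y_n\rangle,$$
and let $\bar c=\max(c_n,c_{n'})$ and $\delta=\|y_{n'}-y_n\|$. Thus $\mathcal B_0$ is a Bregman distance of $\Phi$. The Hessian of $\phi_j(\|\cdot\|)$ at $z$ is comparable to $c(\|z\|)I$. Integration along a segment, with the doubling property of $c$, gives

$$\mathcal B_0\gtrsim\bar c\,\delta^2,\qquad\|\nabla\Phi(y_{n'})-\nabla\Phi(y_n)\|\lesssim\bar c\,\delta,\qquad|\sqrt{f_{n'}}-\sqrt{f_n}|\lesssim\sqrt{\bar c}\,\delta, \tag{3.12}$$

with constants independent of $M$. By (3.6), $\lambda'_n-\lambda'_{n+1}=o(\sqrt{f_n}-\sqrt{f_{n+1}})$. Together with (3.9), (3.12) and Step 4, this implies

$$\|v_{n'}-v_n\|^2+|\lambda'_{n'}-\lambda'_n|^2=o(\bar c\,\delta^2)\quad\text{as }\min(n,n')\to\infty. \tag{3.13}$$

We now bound $\mathcal B$ from below.

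**Case 1: $|n'-n|>l_0$.** By (3.11), $|\langle\mathrm iJy_n^j,y_{n'}^j-y_n^j\rangle|\le\delta^2/2$. So the term of $\xi_n$ containing $J$ contributes $O(Mn^{-1/2}c_n\delta^2)$ to $\mathcal B$. For large $n$ the rest of $\xi_n$ has norm at most $C_1c_nr_nn^{-1/2}$, with $C_1$ independent of $M$. By (3.10) it contributes at most $C_1c_n\delta^2/\Lambda$. We fix a large $\Lambda$, and then $l_0$ and $M$. This gives $\mathcal B\gtrsim\bar c\,\delta^2$.

**Case 2: $n'=n+l$, $|l|\le l_0$, $l\neq0,-1$.** Convexity of $\phi_j$ and (3.11) give
$$\mathcal B_0\ge\sum_j\phi_j'(r_{jn})r_{jn'}(1-\cos\theta_j\cos\psi)\sim\tfrac12l^2h^2\Gamma^2 .$$
Since $y_{n'}-y_n=lBy+O(r/n)$, formula (3.9) yields
$$\mathcal B\ge\big(\tfrac12l(l+1)-o(1)\big)h^2\Gamma^2\gtrsim\bar c\,\delta^2 .$$

**Case 3: $n'=n-1$.** Here $g_n\perp y_{n-1}-y_n$ exactly, so
$$\mathcal B=f_{n-1}-f_n+\lambda_n'\langle y_n,y_{n-1}-y_n\rangle=f_{n-1}-f_n-(\tfrac12+o(1))\lambda_n'h^2\mu_1 .$$
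By (3.5) and (3.7), $\mathcal B\ge(\kappa-o(1))h^2\mu_3/(2L)$. On the other hand, $\xi_n-\xi_{n-1}=o(n^{-1/2}c_nr_n)$, and so
$$\|v_n-v_{n-1}\|^2+|\lambda_n'-\lambda'_{n-1}|^2\sim h^2\mu_3 .$$

Fix $L'\in(L/\kappa,L)$ and consider in $Y\times\mathbb R$ the triples
$$\big((y_n,1),\ (v_n,-\lambda_n'),\ f_n\big),\qquad n\ge n_0 .$$
By (3.13) and the three cases, they are $L'$-admissible for a large $n_0$ independent of $N$.

They remain so when $(0,0,0)$ is added. Indeed, the two new left sides in (3.3) are $f_n$ and $\langle v_n,y_n\rangle-f_n-\lambda_n'$. Both are $\gtrsim f_n$, because $s\phi_j'(s)-\phi_j(s)\asymp c(s)s^2$ and $\lambda_n=o(f_n)$. The right sides are $o(f_n)$.

*Step 6: conclusion.* Since $(v_n,-\lambda_n')+\lambda_n'(y_n,1)=(g_n,0)$, we have constructed $L'$-tails at $N+n_0$ with uniform bounds. Lemma 3.5 gives an orbit of the pure iteration for some $f\in\mathcal F_L$ with $x_*=0$. It converges to $(0,1)$, which is a minimizer because $f_n\to0$.

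Finally, $g_k\neq0$ and $\|g_k\|\ge\lambda_k\|x_k\|$, so $\inf\|g_k\|/\lambda_k^2>0$. Replacing $f$ by $s^2f(\cdot/s)$ and $x_0$ by $sx_0$ multiplies all $x_k$ and $g_k$ by $s$. For large $s$ every index is regular. $\square$

*Proof of Theorem 3.3 under (A).* We take $m=1$. Choose $A$ with $4\rho<A<\sqrt L$, and $K>0$ with $\rho+1/K<A/4$. Define
$$b_1=\sqrt{\lambda_1},\qquad\frac1{b_n}=\min\Big\{\frac1{\sqrt{\lambda_n}},\ \frac1{b_{n-1}}+\frac Kn\Big\},\qquad r_n=\exp\Big(-\frac1A\sum_{l=1}^n\frac{b_l}l\Big).$$
Then $b_n\downarrow0$, $b_n\ge\sqrt{\lambda_n}$ and $b_{n-1}/b_n\le1+Kb_{n-1}/n$. Also $b_n\gtrsim1/\log(n+1)$. Hence $r_n\to0$, and hypothesis 1 of Lemma 3.6 holds.

For each $n\ge2$, either $b_n=\sqrt{\lambda_n}$ or $Kb_n/n\le\log(b_{n-1}/b_n)$. So, for large $n$,
$$\sum_{l\le n}b_l/l\le(\rho+1/K)\log(1/\lambda_n),$$
and therefore $\sqrt{\lambda_n}=o(r_n^2)$.

Set $c(r_n)=Ab_n$. Let $\log c$ be affine in $\log s$ between these points and constant for $s\ge r_1$. Its slopes are nonnegative and at most $AKb_{n-1}/b_n$, hence bounded. Thus $c$ is doubling, and $\phi'(s)=sc(s)$ gives $\phi''\asymp c$.

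We have $f_n\asymp b_nr_n^2$, which proves hypothesis 2. Finally, $n(f_{n-1}-f_n)\sim b_n^2r_n^2$, while the right side of (3.5) is at most $\frac\kappa2(1+A^2/L)b_n^2r_n^2$. So hypothesis 3 holds for $\kappa$ close to $1$. $\square$

*Proof of Theorem 3.3 under (B).* Dividing $f$ and $\lambda_k$ by $L$ does not change the pure iteration, and the tolerance is handled by Step 6. So we may take $L=1$. Choose $1<a<b<2$ such that $\lambda_n\le a^2/\log^2n$ for large $n$. Choose $\varepsilon>0$ with $(1+\varepsilon)^3a<b$, and define $p$ by $1-2/p=1/b$.

To reach the exact constant, the convexity estimate (2.10) must be almost an equality. We therefore let the orbit move from block to block, staying where $\phi_j$ is nearly linear.

Let $c(s)=s^{p-2}$ and $\phi''(s)=s^{p-2}\chi(\log s)$, with $\phi(0)=\phi'(0)=0$. Here $\chi$ is smooth, positive and $T$-periodic. We have
$$\phi(1)=\int_0^1(1-s)\phi''(s)\,ds,\qquad\phi'(1)=\int_0^1\phi''(s)\,ds .$$
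If $T$ is large and $\chi$ is sufficiently concentrated near $T/2+T\mathbb Z$, the ratio of these numbers is close to $1$. So we can arrange that $\phi(1)=1$ and $\frac12(1+\phi'(1)^2)<1+\varepsilon$. Put
$$\tau_j=jpT/m,\qquad\phi_j(s)=e^{-\tau_j}\phi(e^{\tau_j/p}s).$$

For $\tau\in\mathbb R$ and a probability vector $\pi\in\mathbb R^m$, define radii by $\phi_j(r_j)=\pi_je^{-\tau}$. With the corresponding $\mu_s$, to which zero radii contribute nothing, let
$$Q(\tau,\pi)=e^{\tau+\tau/b}\,\frac{\mu_1}{2\mu_2}\big(e^{-2\tau/b}\mu_1+\mu_3\big).$$
This function is positive and continuous. It is $pT$-periodic in $\tau$, because $\phi_j(e^Ts)=e^{pT}\phi_j(s)$. At the $j$-th vertex of the simplex it equals $Q_0(\tau-\tau_j)$, where $Q_0$ does not depend on $j$ or $m$ and $Q_0(0)=\frac12(1+\phi'(1)^2)$. Take $m$ so large that $Q_0<1+\varepsilon$ on $[0,pT/m]$.

Choose a smooth $pT$-periodic path $\pi(\tau)$ in the open simplex which stays close to the $j$-th vertex on $[\tau_j,\tau_{j+1}]$, except for short transitions. Then $Q(\tau):=Q(\tau,\pi(\tau))<1+\varepsilon$ outside the transitions. If these are short enough, then
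$$t(\tau):=\int_{-\infty}^\tau\frac{e^{s/b}\,ds}{(1+\varepsilon)Q(s)}\ge\frac{b\,e^{\tau/b}}{(1+\varepsilon)^3}\ge ae^{\tau/b}.$$

For $n\ge2$, let $r_{jn}$ be the radii belonging to $(\tau,\pi(\tau))$, where $t(\tau)=\log n$; put $r_{j1}=r_{j2}$. The function $\log r_j+\tau/p$ is smooth and periodic in $\tau$. Its derivatives are thus bounded, while $d\tau/dt$ and $d^2\tau/dt^2$ tend to zero. This proves hypothesis 1 and the comparability of the radii.

Next, $f_n=e^{-\tau}$, $c_n\asymp e^{-\tau/b}$ and $\lambda_n\le e^{-2\tau/b}$. Since $b<2$, hypothesis 2 holds. Finally,
$$n(f_{n-1}-f_n)\sim e^{-\tau}\frac{d\tau}{dt}=(1+\varepsilon)\frac{\mu_1}{2\mu_2}\big(e^{-2\tau/b}\mu_1+\mu_3\big),$$
which gives hypothesis 3. $\square$

## 4. Analysis and comparison of the methods

### 4.1. Admissible parameters

Theorems 3.1 and 3.3(A) give the following characterization.

**Corollary 4.1.** *Let $(\lambda_k)$ be a positive convex sequence tending to zero, and let $\eta\ge0$. The following statements are equivalent.*

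1. *$\rho=\infty$.*
2. *For all $d$, $L$, $f\in\mathcal F_L$ and $x_0$, the minimal norm solution is a cluster point of (2.1)-(2.2).*
3. *For $d=5$ and all $L$, $f\in\mathcal F_L$ and $x_0$, the iterates do not converge to a point other than $x_*$.*

The table lists the usual choices, with $a>0$. "Succeeds" means that $x_*$ is always a cluster point, and is the limit when $\eta>0$. "Fails" means that some orbit converges to another minimizer.

| $\lambda_k$ | $\rho$ | Selection on $\mathcal F_L$ |
|---|---|---|
| $a(1+k)^{-\ell}$, $\ell>0$ | $0$ | fails for every $L$, with $d=5$ |
| $a/\log^\ell(k+2)$, $\ell>2$ | $0$ | fails for every $L$, with $d=5$ |
| $a/\log^2(k+2)$, $a<4L$ | $\sqrt a/2$ | fails in some finite dimension |
| $a/\log^2(k+2)$, $a>4L$ | $\sqrt a/2$ | succeeds |
| $a/\log^\ell(k+2)$, $0<\ell<2$ | $\infty$ | succeeds for every $L$ |

### 4.2. Comparison with the continuous models

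The general model of [10] keeps its friction above $1$. In the iteration the corresponding quantity is $1-\delta_k$, which cannot be prescribed and tends to zero along our spirals. There $\|g_k\|^2/\|p_k\|^2\sim1/k$, so the sum $t_k$ in Theorem 3.2(B) grows only like $\log k$. This explains the logarithm in the threshold. Rule (B) uses $t_k$ as its time variable, and so slows the regularization down when the directions deteriorate. For $\ell<2$ it needs neither the value of $L$ nor a positive restart tolerance.

### 4.3. Smoother functions

Our examples are only required to have a Lipschitz gradient. With more smoothness some powers become admissible.

**Proposition 4.2.** *Let $f\in\mathcal F_L$ have a globally $\nu$-Hölder Hessian, $0<\nu\le1$. Let $\eta\ge0$ and $\lambda_k=a(1+k)^{-\ell}$, where $0<\ell<\nu/(2+2\nu)$. Then $x_*$ is a cluster point of the iterates.*

*Proof.* Assume again that $\liminf e_k/\lambda_k>0$, so that $S_j\gtrsim j$. In the notation of Lemma 2.2 we claim that, for large $j$,
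$$\tau/4\le S_jD_j+(1-\sigma)_+/\lambda .$$
This is trivial for $\tau\le0$ and follows from (2.8) for $\tau\ge1/\lambda$. For $0<\tau<1/\lambda$ it is clear if $\sigma\le3/4$.

In the remaining case the step has length at most $1/(\lambda\sqrt{S_j})=o(\lambda^{1/\nu})$. The second derivative of $F_{j+1}$ along the step is at least $\lambda$, so it is constant up to a factor $1+o(1)$. Hence $S_jD_j\sim\sigma\tau/2$, which proves the claim.

Repeat the proof of Lemma 2.2 with $q_j=1/4$ and a fixed $i$, using the claim in place of (2.9). Since $\ell<1/4$, we have
$$b_j\lesssim j^{-1/4},\qquad|M_j|\lesssim j^{1/8},\qquad(1-\sigma)_+/\lambda\lesssim\sqrt{S_j}\,j^{-7/8}.$$
All error terms are therefore summable. As in Theorem 3.1 we obtain $k^{1/4}e_k\lesssim\lambda_k^{-\varepsilon}$ for every $\varepsilon>0$. This contradicts $e_k\gtrsim\lambda_k$. $\square$

We do not claim that this exponent is sharp. We also leave open the critical case $a=4L$, the behaviour under inexact line searches, and whether the safeguard $\eta>0$ can be removed from Theorem 3.2(A).

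## References

[1] Adly S., Ho V. T., Nguyen H. N.; *Accelerated inertial gradient algorithms with vanishing Tikhonov regularization.* arXiv:2601.23035.

[2] Attouch H., Balhag A., Chbani Z., Riahi H.; *Damped inertial dynamics with vanishing Tikhonov regularization: strong asymptotic convergence towards the minimum norm solution.* J. Differential Equations, 311(2022): 29–58.

[3] Attouch H., Czarnecki M.-O.; *Asymptotic control and stabilization of nonlinear oscillators with non-isolated equilibria.* J. Differential Equations, 179(2002): 278–310.

[4] Azagra D., Mudarra C.; *An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces.* J. Math. Anal. Appl., 446(2017): 1167–1182.

[5] Bolte J., Pauwels E.; *Curiosities and counterexamples in smooth convex optimization.* Math. Program., 195(2022): 553–603.

[6] Cominetti R., Peypouquet J., Sorin S.; *Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization.* J. Differential Equations, 245(2008): 3753–3763.

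[7] Das Gupta S., Freund R. M., Sun X. A., Taylor A.; *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses.* arXiv:2301.01530.

[8] Fletcher R., Reeves C. M.; *Function minimization by conjugate gradients.* Comput. J., 7(1964): 149–154.

[9] Goujaud B., Taylor A., Dieuleveut A.; *Provable non-accelerations of the heavy-ball method.* arXiv:2307.11291.

[10] Hajba T.; *Optimizing second-order differential equation systems.* Electron. J. Differential Equations, 2011(44): 1–16.

[11] Nemirovski A. S., Yudin D. B.; *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[12] Powell M. J. D.; *Restart procedures for the conjugate gradient method.* Math. Program., 12(1977): 241–254.

[13] Shehu Y.; *Strong hierarchical selection for inertial forward-backward at the critical Tikhonov exponent.* arXiv:2611.40145.

[14] Taylor A. B., Hendrickx J. M., Glineur F.; *Smooth strongly convex interpolation and exact worst-case performance of first-order methods.* Math. Program., 161(2017): 307–345.

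[15] Tikhonov A. N.; *Solution of incorrectly formulated problems and the regularization method.* Soviet Math. Dokl., 4(1963): 1035–1038.

[16] Zoutendijk G.; *Nonlinear programming, computational methods.* In: Abadie J. (ed.), *Integer and Nonlinear Programming*, North-Holland, 1970, 37–86.
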